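# Exact Nash Equilibria in Large Algorithmic Trading Games with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traders who learn a latent drift from prices also move those prices, and so alter what their competitors learn. We study the finite player trading game of Casgrain and Jaimungal with this feedback retained: each agent sees only the impacted price and their own inventory. We assume that the price noise is Brownian, that the latent drift and initial inventories are bounded, and that all of these are independent. For every impact strength and horizon, we prove that the game, in weak formulation, has an exact Nash equilibrium once the number $N$ of agents is large. For any fixed bound on trading rates and large $N$, no other equilibrium obeys that bound. The equilibrium lies within $O(1/N+\delta_N)$ of the mean-field strategies, where $\delta_N$ is the error in the sub-population proportions. We also lower the Nash error of the mean-field strategies to $O(N^{-2}+\delta_N^2)$ and show that neither term can be improved in general.

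## 1. Introduction

In an electronic market, the price is both the cost of a trade and a source of information. An agent who buys raises the price, and competitors who cannot see the order may read the rise as news about future returns. Each agent must therefore account for the effect of their trades on the beliefs of others.

Mean-field games (MFGs) make large trading games tractable by removing the influence of any one agent, as in [4]. Casgrain and Jaimungal [6] introduce a game with a latent drift, private inventories and heterogeneous sub-populations. They solve its MFG limit and state that the solution is an $\epsilon$-Nash equilibrium of the finite game. Their Theorem 4.2 gives $\epsilon=o(1/N)+o(\delta'_N)$ when the sub-population proportions converge at rate $o(\delta'_N)$. Its proof holds the other agents' trading rates fixed during a deviation, and the finite game is left unsolved. The sequel [7] also uses open-loop equilibria.

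Exact equilibria are known when information is exogenous. Neuman and Voß [14] solve a game with a commonly observed signal and show that its MFG strategies are $O(1/N)$-Nash. Evangelista and Thamsten [11] allow asymmetric, fixed filtrations under a weak interaction condition.

The closest works with endogenous information are linear and Gaussian. Bonatti, Cisternas and Toikka [3] study linear equilibria of an oligopoly with private costs and a noisy price, and Babichenko [2] studies linear-quadratic games with endogenous signals. In a Kyle–Back model, Armilio, Campi and Çetin [1] obtain Nash error $O(1/N)$ against a class of closed-loop deviations, and $O(1/N^2)$ when the insiders' signals coincide.

We treat the game of [6] with strategies that respond to the realized price. Under Assumption 2.1 (Brownian noise, bounded drift and inventories, independence), we obtain two improvements.

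1. For large $N$ there is an equilibrium with $\epsilon=0$, unique among equilibria with a fixed bound on trading rates (Theorem 4.4). No Gaussian or Markov structure is needed, and the impact and horizon are arbitrary.
2. The MFG strategies have Nash error $O(N^{-2}+\delta_N^2)$ against all square-integrable deviations, and this rate is sharp (Theorem 5.1 and Remark 5.3).

If information is held fixed, the second bound needs only the moment assumptions of [6] (Proposition 5.2).

Several of our tools are borrowed. We use a weak formulation as in [5], and measure incentives by the price sensitivity of the continuation value as in [15]. Truncating this sensitivity and then showing that the truncation is inactive is a familiar device for backward stochastic differential equations (BSDEs); see [8]. The main work here is a stability estimate for the $N$ coupled nonlinear filters that is uniform in $N$.

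Section 2 sets up the game and Section 3 writes the MFG strategies as functions of the price. Section 4 solves the finite game, Section 5 gives the convergence rates, and Section 6 concludes. The proofs are collected in the appendices.

## 2. Model Setup

### 2.1. The Agents' State Processes

There are $N$ agents in $K$ sub-populations of sizes $N_k$, with $p^N_k=N_k/N\to p_k>0$. Fix a horizon $T>0$ and an impact parameter $\lambda>0$, and put
$$\delta_N=\max_k|p_k^N-p_k|,\qquad \tau_N=N^{-1}+\delta_N,\qquad \lambda_N=\lambda/N .$$
When we discuss agent $j$, the index $k$ is that agent's sub-population. The initial inventory $x_j$ is random with mean $\bar m_k$. Given trading rates $\nu^j$, inventories and price follow
$$q^j_t=x_j+\int_0^t\nu^j_u\,du,\qquad dS_t=b_t\,dt+dM_t,\qquad b_t=A_t+\lambda_N\sum_{i=1}^N\nu^i_t .$$

**Assumption 2.1.** The noise is $M=\sigma W$, with $W$ a Brownian motion and $\sigma>0$. The latent drift $A$ is a bounded measurable process. All $x_j$ lie in a fixed compact interval $I$ of positive length. The random elements $A,W,x_1,\dots,x_N$ are independent.

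This assumption holds throughout, except in Proposition 5.2. It allows the hidden Markov drift of [6, Section 2.2] with finitely many states. By shifting and rescaling prices, we take $S_0=0$ and $\sigma=1$.

### 2.2. Information and Admissible Strategies

Let $\theta=(A,x_1,\dots,x_N)$, which includes the whole path of $A$, and let $\mu$ be its law. We work on the canonical space of $(\theta,S)$, with
$$\mathcal F_t=\sigma(S_u:u\le t),\qquad \mathcal F^j_t=\mathcal F_t\vee\sigma(x_j),\qquad \mathcal G_t=\mathcal F_t\vee\sigma(\theta).$$
A strategy of agent $j$ is an $\mathcal F^j$-predictable functional $\nu^j_t(x_j,S)$. A profile $\nu=(\nu^j)_j$ is *admissible* if there is a law $\mathbb P^\nu$ under which $\theta\sim\mu$, the process $S-\int b\,dt$ is a $\mathcal G$-Brownian motion, and $\mathbb E^\nu\int_0^T(\nu^j_t)^2dt<\infty$ for all $j$.

Let $\mathbb W$ be Wiener measure. By Girsanov's theorem and localization [13, Chapter 7], $\mathbb P^\nu$ is unique. Its density on $\mathcal G_t$ with respect to $\mu\otimes\mathbb W$ is $e^{\ell_t}$ on $\{\int_0^tb^2du<\infty\}$ and zero elsewhere, where
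$$\ell_t=\int_0^tb_u\,dS_u-\frac12\int_0^tb_u^2\,du. \tag{2.1}$$
Every bounded profile is admissible. We identify strategies that agree $\mu\otimes\mathbb W\otimes dt$-almost everywhere.

### 2.3. The Stochastic Game

Up to an additive constant, the objective in [6] is
$$H_j(\nu)=\mathbb E^\nu\Big[\int_0^T\big(q^j_tb_t-a_k(\nu^j_t)^2-\phi_k(q^j_t)^2\big)dt-\Psi_k(q^j_T)^2\Big],$$
with $a_k,\Psi_k>0$ and $\phi_k\ge0$. The *Nash error* of agent $j$ is
$$\epsilon_j(\nu)=\sup_{\tilde\nu^j}H_j(\tilde\nu^j,\nu^{-j})-H_j(\nu),$$
where the supremum covers all deviations that leave the profile admissible. The other agents keep their functionals, so their trades react to the deviation through $S$. A Nash equilibrium is a profile with $\epsilon_j(\nu)=0$ for all $j$.

Positive constants $c,C$ may depend on the model data and on a given bound for the profiles under consideration, but never on $N$ or $j$. We take $N$ large enough that $p^N_k\ge p_k/2$ for all $k$.

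## 3. The Mean-Field Strategies

Let $\mathbf a,\boldsymbol\phi,\boldsymbol\Psi$ be the diagonal matrices of cost parameters. For a probability vector $p$, let $\Lambda_{kl}=\lambda p_l$ and consider
$$\begin{aligned}-\dot g&=(\Lambda+g)(2\mathbf a)^{-1}g-2\boldsymbol\phi,& g_T&=-2\boldsymbol\Psi,\\ -\dot\Gamma&=(\Lambda+g)(2\mathbf a)^{-1}\Gamma+A\mathbf 1,&\Gamma_T&=0.\end{aligned}\tag{3.1}$$
The second equation is solved for each path of $A$.

**Lemma 3.1.** *For every $\lambda\ge0$ and every $p$, system (3.1) has a unique solution on $[0,T]$. It is bounded uniformly in $p$.*

*Proof.* See Appendix A.1. ∎

Solvability of the first equation is stated in [6]. The argument there deduces that a non-symmetric matrix has negative symmetric part from the signs of its eigenvalues. This inference is not valid in general, so we supply a proof.

Write $g^*,\Gamma^*$ for the solution with the limiting proportions, and from now on $\Lambda,g,\Gamma$ for the objects with proportions $p^N$. Let $\mathbf h=\operatorname{diag}(h^k)$ solve the first equation with $\lambda=0$, and put $\psi^k_t=\exp\int_0^th_u^k/(2a_k)\,du$.

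To run the MFG strategies on an observed price path, an agent solves
$$2\mathbf a\,\boldsymbol\nu^*_t=\pi^*_t\Gamma^*_t+g^*_t\mathbf q^*_t,\qquad \mathbf q^*_t=\bar{\mathbf m}+\int_0^t\boldsymbol\nu^*_u\,du. \tag{3.2}$$
Here $\pi^*_t$ is integration against the probability measure proportional to $e^{\ell^*_t}\mu$, and $\ell^*$ is (2.1) with drift $b^*=A+\lambda\,p\cdot\boldsymbol\nu^*$. Agent $j$ then trades at rate
$$\nu^{*,j}_t=(\boldsymbol\nu^*_t)_k+\dot\psi^k_t\,(x_j-\bar m_k). \tag{3.3}$$

**Lemma 3.2.** *Equation (3.2) has a unique bounded $\mathcal F$-predictable solution.*

*Proof.* See Appendix A.2. ∎

When the price has drift $b^*$, Bayes' rule gives $\pi_t^*\Gamma_t^*=\mathbb E[\Gamma^*_t|\mathcal F_t]$. This is the process $\mathbf g_{1,t}$ of [6], so (3.3) is the MFG equilibrium found there.

## 4. Solving the Finite Player Game

### 4.1. The Agent's Optimality Condition

Fix a bounded profile $\nu$. For $\mathcal G_t$-measurable $f$, define the public and private filters
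$$\pi_tf=\mathbb E^\nu[f|\mathcal F_t],\qquad \pi^j_tf=\mathbb E^\nu[f|\mathcal F^j_t].$$
Let $\operatorname{Cov}^j_t$ denote covariance under $\pi^j_t$. Put $\hat b^j_t=\pi^j_tb_t$ and $c^j_{u,t}=\operatorname{Cov}^j_u(b_u,b_t)$ for $t\le u$.

For $\mathcal F_T^j$-measurable $\zeta$, write $E^j_t\zeta=\mathbb E^\nu[\zeta|\mathcal F^j_t]$. We always use predictable versions of such projections. The innovation $S-\int\hat b^jdt$ is an $\mathcal F^j$-Brownian motion. Hence, for bounded $\zeta$, the process $V_t=E^j_t\zeta$ solves the linear BSDE
$$V_t=\zeta+\int_t^T\hat b^j_uZ_u\,du-\int_t^TZ_u\,dS_u . \tag{4.1}$$
Let $(V^j,Z^j)$ be the solution whose terminal value is the filtered reward
$$\Pi^j=\int_0^T\big(q^j\hat b^j-a_k(\nu^j)^2-\phi_k(q^j)^2\big)dt-\Psi_k(q^j_T)^2 .$$
The marginal value of trading is $\gamma^j_t=E^j_t\Xi^j_t$, where
$$\begin{aligned}\Xi^j_t={}&-2a_k\nu^j_t-2\Psi_kq^j_T+\int_t^T(\hat b^j_u-2\phi_kq^j_u)\,du\\&+\lambda_N\Big(q^j_t+Z^j_t-\int_t^T(q^j_u+Z^j_u)\,c^j_{u,t}\,du\Big).\end{aligned}$$
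The first line is the marginal value for a price taker. The second accounts for the agent's effect on the price and on the inferences drawn from it.

**Proposition 4.1.** *Let $\nu$ be a profile bounded by $R$.*

*(a) If $\nu$ is a Nash equilibrium, then $\gamma^j=0$ for all $j$.*

*(b) Suppose $|Z^j|\le L$. There is $c=c(R,L)>0$ such that, for $N\ge N(R,L)$,*
$$c\,\mathbb E^\nu\!\int_0^T(\gamma^j_t)^2dt\le\epsilon_j(\nu)\le\frac1{2a_k}\mathbb E^\nu\!\int_0^T(\gamma^j_t)^2dt .$$

*Proof.* See Appendix B.1. ∎

### 4.2. An Ansatz for the Equilibrium

The equations $\gamma^j=0$ are coupled at order one through the price drift. We use (3.1) to make that coupling triangular. Let a bold symbol with a bar denote the vector of sub-population averages, and define
$$y^j=(\Gamma+g\bar{\mathbf q})_k+h^k\,(q^j-\bar{\mathbf q}_k),\qquad e^j=2a_k\nu^j-y^j,\qquad J=(\Lambda+g-\mathbf h)(2\mathbf a)^{-1}.$$
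For a family $\eta=(\eta^j)_j$ of $\mathcal F^j$-predictable processes, put
$$\begin{aligned}(\mathcal B\eta)^j_t&=\frac{h^k_t}{2a_k}\eta^j_t+\pi_t(J_t\bar{\boldsymbol\eta}_t)_k,\qquad \Upsilon^j_t=N(\pi^j_t-\pi_t)(J_t\bar{\mathbf e}_t)_k,\\ \rho^j_t&=\lambda(q^j_t+Z^j_t)+E^j_t\int_t^T\big(\Upsilon^j_u-\lambda(q^j_u+Z^j_u)c^j_{u,t}\big)du .\end{aligned}$$

**Proposition 4.2.** *For a bounded profile, define $\eta$ by*
$$2a_k\nu^j_t=\pi^j_ty^j_t+\eta^j_t. \tag{4.2}$$
*Then*
$$\gamma^j_t=-\eta^j_t+E^j_t\int_t^T(\mathcal B\eta)^j_u\,du+\frac1N\rho^j_t. \tag{4.3}$$

*Proof.* See Appendix B.2. ∎

Thus $\nu$ solves a forward equation given $\eta$. At an equilibrium, $\eta$ solves a backward equation whose source carries a factor $1/N$.

### 4.3. Showing the Solution is an Equilibrium

**Proposition 4.3.** *There are constants $R,L$ such that, for all large $N$, some profile $\nu^N$ satisfies $|\nu^{N,j}|\le R$, $|Z^j|\le L$ and $\gamma^j=0$ for all $j$. For each $R'$ and all $N\ge N_1(R')$, any profile bounded by $R'$ with all $\gamma^j=0$ equals $\nu^N$.*

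*Proof.* See Appendix C. ∎

**Theorem 4.4 (Exact Nash equilibrium).** *Under Assumption 2.1, there is $N_0$ such that the game of Section 2 has a Nash equilibrium $\nu^N$ for every $N\ge N_0$. Its trading rates are bounded uniformly in $N$. For each $R'$ and all $N\ge N_1(R')$, every Nash equilibrium with rates bounded by $R'$ equals $\nu^N$.*

*Proof.* Proposition 4.1(b) gives $\epsilon_j(\nu^N)=0$ for the profile in Proposition 4.3. Uniqueness follows from Propositions 4.1(a) and 4.3. ∎

## 5. The $\epsilon$-Nash Equilibrium Property

Sampling the inventories perturbs the price drift by order $N^{-1/2}$. This perturbation is centred, and its effect on the filters turns out to be only of order $1/N$.

**Theorem 5.1.** *Under Assumption 2.1, for all large $N$ and all $j$,*
$$\mathbb E^{\nu^N}\!\int_0^T\sup_{x\in I}\big|\nu^{N,j}_t(x,S)-\nu^{*,j}_t(x,S)\big|^2dt\le C(N^{-2}+\delta_N^2), \tag{5.1}$$
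$$\epsilon_j(\nu^*)\le C(N^{-2}+\delta_N^2). \tag{5.2}$$
*If also $\delta_N=O(1/N)$ and $\operatorname{Var}(x_j)\ge v_0>0$, then $\epsilon_j(\nu^*)\ge cN^{-2}$ for large $N$.*

*Proof.* See Appendix D.1. ∎

For open-loop deviations, Assumption 2.1 can be dropped.

**Proposition 5.2.** *On a fixed filtered probability space, let $M$ be a square-integrable martingale, let $\mathbb E\int_0^TA^2dt<\infty$, and let $\mathcal F$ be a fixed subfiltration. Let the initial inventories be mutually independent, independent of $(A,M,\mathcal F_T)$, and bounded in $L^2$. Take strategies to be square-integrable $\mathcal F\vee\sigma(x_j)$-predictable processes. Define $\nu^*$ by (3.2)–(3.3), with $\mathbb E[\Gamma^*_t|\mathcal F_t]$ replacing $\pi_t^*\Gamma_t^*$. Then (5.2) holds for large $N$.*

*Proof.* See Appendix D.2. ∎

**Remark 5.3.** The term $\delta_N^2$ is also necessary. Take $A=0$ and two sub-populations with equal cost parameters and $\bar m_1\ne\bar m_2$. If $N\delta_N\to\infty$, then $\epsilon_j(\nu^*)\ge c\delta_N^2$ for large $N$, in both formulations. See Appendix D.2.

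## 6. Conclusion

Under Assumption 2.1, the trading game with price-generated information has an exact equilibrium for large populations, and the MFG strategies have Nash error $O(N^{-2}+\delta_N^2)$, which is optimal in general. Our exact equilibrium result does not cover small populations, unbounded data or the pure-jump example of [6]. We have also not shown that the equilibrium price is a strong solution, or excluded equilibria whose trading rates are unbounded or grow with $N$.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

Solve the linear matrix system
$$\dot X=(2\mathbf a)^{-1}Y,\qquad \dot Y=2\boldsymbol\phi X-\Lambda(2\mathbf a)^{-1}Y,\qquad X_T=\mathrm{Id},\quad Y_T=-2\boldsymbol\Psi.$$
If $X$ is everywhere invertible, then $g=YX^{-1}$ solves (3.1). Continuity in $(t,p)$ on a compact set gives the uniform bound, and the equation for $\Gamma$ is linear. Uniqueness follows from local Lipschitz continuity.

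Suppose $X_sv=0$ for some $s<T$. On $[s,T]$ put $q=Xv$, $u=\lambda\,p\cdot q$ and $w_k=2a_k\dot q_k+u$. Then
$$2a_k\dot q_k=w_k-u,\qquad \dot w_k=2\phi_kq_k,\qquad q_k(s)=0,\qquad w_k(T)=u(T)-2\Psi_kq_k(T).$$
Let $U=\max_{[s,T]}u$. We claim that $w_k\le U$. Suppose instead that $w_k(t_0)>U$.

- If $q_k(t_0)\ge0$, both $q_k$ and $w_k$ are nondecreasing after $t_0$. This contradicts the terminal condition.
- If $q_k(t_0)<0$, then going backward from $t_0$, $q_k$ decreases and $w_k$ does not decrease. This contradicts $q_k(s)=0$.

Hence $\dot u\le\beta(U-u)$ with $\beta=\lambda\sum_kp_k/(2a_k)$. Since $u(s)=0$, we get $U-u(t)\ge Ue^{-\beta(t-s)}$. Evaluating at a maximum point gives $U\le0$. Applying the same argument to $-v$ gives $u=0$, and then $w_k=0$. Thus $q=0$ and $v=q(T)=0$. ∎

### A.2. Proof of Lemma 3.2

For probability measures $\pi\propto e^{\ell}\mu$ and $\pi'\propto e^{\ell'}\mu$,
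$$\|\pi-\pi'\|_1\le2\big(\pi|\ell-\ell'|+\pi'|\ell-\ell'|\big). \tag{A.1}$$
Indeed, the left side is at most $2\mu|e^\ell-e^{\ell'}|/\max(\mu e^\ell,\mu e^{\ell'})$, and $|e^\ell-e^{\ell'}|\le(e^\ell+e^{\ell'})|\ell-\ell'|$.

Up to terms independent of $\theta$,
$$\ell^*_t=\int_0^tA\,dS-\frac12\int_0^tA^2du-\lambda\int_0^tA\,(p\cdot\boldsymbol\nu^*)\,du .$$
By (A.1), changing $\boldsymbol\nu^*$ by $\Delta$ changes the right side of (3.2) by at most $C\int_0^t|\Delta|du$, uniformly in $S$. Picard iteration and Gronwall's inequality give the result. This is in the spirit of Clark's argument for the innovations problem [9]. ∎

## Appendix B. Proofs for Section 4 – The Optimality Condition

Suppose $\mathbb P'$ has relative entropy $\mathrm{Ent}$ with respect to $\mathbb P$. For bounded $f$ and any $\sigma$-algebra $\mathcal H$,
$$\mathbb E'\big|\mathbb E'[f|\mathcal H]-\mathbb E[f|\mathcal H]\big|^2\le2\|f\|_\infty^2\mathrm{Ent},\qquad \big|\|f\|_{L^2(\mathbb P')}-\|f\|_{L^2(\mathbb P)}\big|\le\|f\|_\infty\mathrm{Ent}^{1/2}. \tag{B.1}$$
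The first bound is Pinsker's inequality combined with the chain rule for entropy. The second holds because entropy dominates squared Hellinger distance. For a bounded profile $\nu$ and an admissible profile $\nu'$, (2.1) shows that the entropy on $\mathcal G_t$ is $\frac12\mathbb E^{\nu'}\int_0^t(b-b')^2du$.

### B.1. Proof of Proposition 4.1

We drop the indices $j,k$. Let the agent deviate to $\nu+\Delta$, put $D_t=\int_0^t\Delta\,du$, and let $\tilde{\mathbb P}$ be the resulting law. Assume that $Z$ or $\Delta$ is bounded.

By (2.1), $d\tilde{\mathbb P}/d\mathbb P^\nu$ on $\mathcal G_t$ is an $\mathcal F^j_t$-measurable factor times $\exp(-\lambda_N\int_0^t\Delta b\,du)$. The agent's filtered drift therefore becomes $\hat b+\beta$, where
$$\beta_t=\lambda_N\Delta_t+\frac{\pi^j_t\big(b_t\,e^{-\lambda_N\int_0^t\Delta b\,du}\big)}{\pi^j_t\big(e^{-\lambda_N\int_0^t\Delta b\,du}\big)}-\hat b_t .$$
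The first two derivatives of an exponentially tilted mean are a covariance and a third central moment. Since $b$ is bounded, Taylor's formula gives the pathwise bounds
$$|\beta_t|\le\lambda_N|\Delta_t|+\frac CN\int_0^T|\Delta|du,\qquad \Big|\beta_t-\lambda_N\Delta_t+\lambda_N\int_0^tc_{t,u}\Delta_udu\Big|\le\frac C{N^2}\int_0^T\Delta^2du. \tag{B.2}$$

Under $\tilde{\mathbb P}$, the process $S-\int(\hat b+\beta)dt$ is an $\mathcal F^j$-Brownian motion, and $x_j$ keeps its law. So (4.1) gives $\tilde{\mathbb E}\Pi=H(\nu)+\tilde{\mathbb E}\int_0^TZ\beta\,dt$. When only $\Delta$ is bounded, the stochastic integral is still a martingale, because $Z$ and the density are square integrable under $\mathbb P^\nu$.

Put $\mathcal Q(\Delta)=\int_0^T(a\Delta^2+\phi D^2)dt+\Psi D_T^2$. Expanding the objective, the gain from the deviation is
$$\tilde{\mathbb E}\Big[\int_0^T\big(D(\hat b-2\phi q)-2a\nu\Delta+(q+Z+D)\beta\big)dt-2\Psi q_TD_T-\mathcal Q(\Delta)\Big].$$
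By (B.2) and Fubini's theorem, this equals
$$\tilde{\mathbb E}\Big[\int_0^T\Delta\,\Xi\,dt-\mathcal Q(\Delta)+\mathcal E\Big],\qquad |\mathcal E|\le\frac CN\Big(1+\int_0^T|Z|dt\Big)\int_0^T\Delta^2dt. \tag{B.3}$$

**Part (a).** Take $\Delta=s\omega$ with $\omega$ a bounded strategy. As $s\to0$, the density tends to $1$ in $L^2(\mathbb P^\nu)$. Dividing (B.3) by $s$, for both signs of $s$, gives $\mathbb E^\nu\int\omega\gamma\,dt=0$. Hence $\gamma=0$.

**Part (b).** Now $\Xi$ and $\gamma$ are bounded, and constants may depend on $L$. Let $\|\cdot\|_\sim$ and $\|\cdot\|_\nu$ be the norms of $L^2(\tilde{\mathbb P}\otimes dt)$ and $L^2(\mathbb P^\nu\otimes dt)$. The relative entropy is $\lambda_N^2\|\Delta\|_\sim^2/2$, so (B.1) and (B.3) give
$$\Big|\text{gain}-\tilde{\mathbb E}\!\int_0^T\!\Delta\gamma\,dt+\tilde{\mathbb E}\mathcal Q(\Delta)\Big|\le\frac CN\|\Delta\|_\sim^2,\qquad \big|\|\gamma\|_\sim-\|\gamma\|_\nu\big|\le\frac CN\|\Delta\|_\sim .$$
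For large $N$, the gain is thus at most
$$\|\Delta\|_\sim\|\gamma\|_\nu-\tfrac a2\|\Delta\|_\sim^2\le\|\gamma\|_\nu^2/(2a).$$
Conversely, $\Delta=s\gamma$ gains at least $(s-Cs^2)\|\gamma\|_\sim^2$. For a fixed small $s>0$ and large $N$, this is at least $c\|\gamma\|_\nu^2$. ∎

### B.2. Proof of Proposition 4.2

Differentiating $\bar{\mathbf y}=\Gamma+g\bar{\mathbf q}$ and $y^j-\bar{\mathbf y}_k=h^k(q^j-\bar{\mathbf q}_k)$ gives
$$\dot{\bar{\mathbf y}}=-b\mathbf 1+2\boldsymbol\phi\bar{\mathbf q}+(\Lambda+g)(2\mathbf a)^{-1}\bar{\mathbf e},\qquad \frac d{dt}(y^j-\bar{\mathbf y}_k)=2\phi_k(q^j-\bar{\mathbf q}_k)+\frac{h^k}{2a_k}(e^j-\bar{\mathbf e}_k).$$
Since $y^j_T=-2\Psi_kq^j_T$, integration yields
$$-2\Psi_kq^j_T+\int_t^T(b-2\phi_kq^j)\,du=y^j_t+\int_t^T\Big(\frac{h^k}{2a_k}e^j+(J\bar{\mathbf e})_k\Big)du. \tag{B.4}$$
By (4.2), $\pi^i_ue^i_u=\eta^i_u$, and hence $\pi_ue^i_u=\pi_u\eta^i_u$. Applying $\pi_u^j$ to the integrand on the right therefore gives $(\mathcal B\eta)^j_u+\Upsilon^j_u/N$. Condition (B.4) on $\mathcal F^j_t$ and substitute into the definition of $\gamma^j$. ∎

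## Appendix C. Proofs for Section 4 – Solving the Equilibrium Equations

### C.1. Regular profiles

To control all initial inventories at once, we use the Sobolev space $\mathsf H=H^1(I)$ with norm $\|\cdot\|$. It is a Hilbert space in which $\|f_1f_2\|\le C\|f_1\|\|f_2\|$ and $\sup|f|\le C\|f\|$. Call a profile *regular* if each $\nu^j_t(\cdot,S)$ is a bounded predictable $\mathsf H$-valued process.

For a function $f(\theta,S)$, let $\|f\|_j$ be its $\mathsf H$-norm in $x_j$, with the essential supremum taken over the other coordinates of $\theta$. Let $[f]$ be the essential supremum of $\|f\|_j$ over $S$.

Put $b^{-j}=b-\lambda_N\nu^j$. Let $\pi^{-j}_t$ be the posterior of the coordinates other than $x_j$, computed from (2.1) with drift $b^{-j}$. It does not depend on $x_j$. Bayes' rule gives
$$\pi^j_tf=\frac{\pi^{-j}_t(f/\kappa_t)}{\pi^{-j}_t(1/\kappa_t)},\qquad \kappa_t=\exp\Big(\lambda_N\int_0^t\nu^jb^{-j}du\Big). \tag{C.1}$$
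For a regular profile, $[\kappa_t^{\pm1}-1]\le C/N$. Hence $\|\pi^j_tf\|\le C_I\|f\|_j$ for large $N$, where $C_I$ depends only on $I$.

For any bounded profile, suppose $f=f^0+f^1/N$, where $f^0$ does not depend on $x_j$ and $f^1$ is $\mathcal F_t^j$-measurable. By (C.1), $\pi^{-j}_tf^0=\pi^j_t(f^0\kappa_t)/\pi^j_t\kappa_t$. Thus $\pi^j_tf=\pi^{-j}_tf^0+w/N$, with $w$ as below. Applying $\pi_t$ and subtracting gives
$$N(\pi^j_t-\pi_t)f=w-\pi_tw,\qquad w=f^1-\frac{\operatorname{Cov}^j_t\big(f^0,N(\kappa_t-1)\big)}{\pi^j_t\kappa_t}. \tag{C.2}$$
This applies to $f=(J\bar{\mathbf e})_k$, because $\bar{\mathbf e}=2\mathbf a\bar{\boldsymbol\nu}-\Gamma-g\bar{\mathbf q}$. Here $f^1$ is a linear combination of $\nu^j$ and $q^j$ with bounded deterministic coefficients. In particular, $[\Upsilon^j_t]\le C$ for regular profiles.

For a regular profile, (4.1) is a Lipschitz BSDE in $\mathsf H$, and so has a unique square-integrable solution [12]. Evaluating it at $x_j$ recovers the scalar solution. We also use the standard estimate that follows from Itô's formula for $\|V\|^2$. If $B$ is a Brownian motion, $\beta$ is bounded in $\mathsf H$, and
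$$V_t=\zeta+\int_t^T(\beta Z+\varphi)\,du-\int_t^TZ\,dB,$$
then, with $\mathbb E_t$ denoting conditional expectation at a stopping time $t$,
$$\|V_t\|^2+\mathbb E_t\int_t^T\|Z\|^2du\le C\,\mathbb E_t\Big[\|\zeta\|^2+\Big(\int_t^T\|\varphi\|du\Big)^2\Big]. \tag{C.3}$$
In particular, $[E_t^j\zeta]\le C[\zeta]$, and $\int\|Z\|dB$ has BMO norm at most $C[\zeta]$ when $\varphi=0$.

### C.2. Comparison estimates

We compare quantities built from a regular profile $\nu$ with primed quantities, and write $\delta f=f-f'$. There are three settings, each with a starting time $r$, a number $d$ and seminorms $|\cdot|_j$.

**(I)** Primed quantities come from another regular profile, along the same path. The process $S$ is a Brownian motion with an $\mathcal F$-predictable drift bounded by $C$. Set $r=d=0$ and $|f|_j^2=\mathbb E\|f\|_j^2$.

**(II)** Fix $s<r$ and $G\in\mathcal F_s$ with $\mathbb W(G)>0$. Let $S$ be a Brownian motion. Form $S'$ by replacing its increments on $[s,r]$ with independent ones and keeping all other increments. Primed quantities are the unprimed functionals evaluated along $S'$. Set $d=r-s$ and $|f|_j^2=\mathbb E[\|f\|_j^2\,|\,G]$.

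**(III)** Primed quantities come from any bounded profile $\nu'$. Set $r=d=0$ and $|f|_j^2=\mathbb E^{\nu'}f^2$.

In each setting, $|f|_j\le C|f|_i$ if $f$ depends on $\theta$ only through $x_i$. For $t\ge r$ put
$$X_t=d+\max_j\int_r^t|\delta\nu^j_u|_j^2\,du .$$
Then $|\delta q^i_t|_j^2$, $|N\delta\kappa_t|_j^2$ and $\int_r^t|\delta b|_j^2du$ are all at most $CX_t$.

**Lemma C.1.** *In each setting, for large $N$, $t\ge r$ and $\pi\in\{\pi_t,\pi_t^j\}$,*
$$|\delta(\pi f)|_j^2\le C|\delta f|_j^2+C[f]^2X_t, \tag{C.4}$$
$$|\delta(E^j_t\zeta)|_j^2\le C|\delta\zeta|_j^2+C[\zeta]^2X_T, \tag{C.5}$$
$$|\delta\Pi^j|_j^2+\int_r^T|\delta Z^j_u|_j^2\,du\le CX_T. \tag{C.6}$$

*Proof in settings (I) and (II).* In (II), expectations are conditional on $G$. We have
$$\delta\ell_t=n+\lambda_N\sum_i\int_r^t\delta\nu^i(x_i)\,dS-\frac12\int_0^t(b^2-b'^2)\,du,$$
where $n=0$ in (I) and $n=\int_s^rb\,dS-\int_s^rb'\,dS'$ in (II). Uniformly in $\theta$,
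$$|\delta\ell_t-n|\le Cd+\frac CN\sum_i\Big(\Big\|\int_r^t\delta\nu^idS\Big\|+\int_r^t\|\delta\nu^i\|du\Big).$$
By the Itô isometry in $\mathsf H$, the right side has second moment at most $CX_t$.

In (II), Jensen's inequality gives
$$\pi_t|n|\le\pi_s\big(|n|e^{\ell_t-\ell_s}\big)\;\pi_s\big(e^{\ell_s-\ell_t}\big),$$
where $\pi_s$ integrates over $\theta$ with the paths fixed. For fixed $\theta$ and given $\mathcal F_s$, the eighth moment of $n$ is at most $Cd^4$ and those of $e^{\pm(\ell_t-\ell_s)}$ are at most $C$. Since $\pi_s$ is $\mathcal F_s$-measurable, Hölder's inequality and Fubini's theorem give $\mathbb E(\pi_t|n|)^2\le Cd$. The same holds for $\pi_t'$.

By (A.1), $\mathbb E\|\pi_t-\pi_t'\|_1^2\le CX_t$, which proves (C.4) for $\pi_t$. The same argument applies to $\pi_t^{-j}$, and (C.1) then proves (C.4) for $\pi^j_t$. Consequently $\int_r^T|\delta\hat b^j|_j^2du+|\delta\Pi^j|_j^2\le CX_T$.

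On $[r,T]$, the two copies of (4.1) have the same driving noise. Their difference has the form used in (C.3), with $\varphi=Z\,\delta\hat b^j$. For continuous martingales $U\in\mathcal H^2$ and $U'\in\mathrm{BMO}$, one has
$$\|\langle U,U'\rangle_T\|_{L^2}\le C\|U\|_{\mathcal H^2}\|U'\|_{\mathrm{BMO}}$$
by [10, Lemma 1.6]. Taking $U=\int\|\delta\hat b^j\|dB$ and $U'=\int\|Z\|dB$ gives $\mathbb E(\int_r^T\|\varphi\|du)^2\le C[\zeta]^2X_T$. Now (C.3) yields (C.5) and (C.6).

*Proof in setting (III).* Write $\delta(\pi f)=\pi'\delta f+(\pi-\pi')f$, and likewise for $E^j_t$. Then (B.1) gives (C.4) and (C.5). The bounds on $\delta\hat b^j$ and $\delta\Pi^j$ follow. For $\delta Z^j$, apply the preceding BSDE argument to the scalar equations under $\mathbb P^{\nu'}$, with $B=S-\int\hat b'^jdt$. ∎

**Lemma C.2.** *Suppose a regular profile satisfies $X_T\le C_*d$ in every instance of (II). Then $\|Z^j_t\|\le L_*$ almost everywhere, where $L_*$ depends only on $C_*$, the data and the bound on the profile.*

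*Proof.* By (C.5) and (C.6), $|\delta V^j_r|_j^2\le CC_*d$. Dropping the index $j$,
$$\delta V_r=\int_s^rZ\,dS-\int_s^rZ'\,dS'-\int_s^r(\hat bZ-\hat b'Z')\,du .$$
The two stochastic integrals are orthogonal. Each has second moment $m=\mathbb E[\int_s^r\|Z\|^2du\,|\,G]<\infty$. Hence $2m\le CC_*d+Cdm$, and so $m\le L_*^2d$ for small $d$. Subdividing $[s,r]$ extends this bound to all $d$. The sets $G\times(s,r]$ form a semiring generating the predictable $\sigma$-algebra on $(0,T]$, so $\|Z\|^2\le L_*^2$ almost everywhere. ∎

### C.3. Proof of Proposition 4.3

For $L>0$, let $\rho^{j,L}$ be $\rho^j$ with $Z^j$ replaced by its projection onto the ball of radius $L$ in $\mathsf H$. Define $\Phi(\nu,\eta)=(\nu^+,\eta^+)$ by
$$2a_k\nu^{+,j}_t=\pi^j_ty^j_t+\eta^j_t,\qquad \eta^{+,j}_t=E^j_t\int_t^T(\mathcal B\eta)^j_udu+\frac1N\rho^{j,L}_t ,$$
where all filters and coefficients are computed from $\nu$. Below, $N$ is large depending on $L$, but only constants written $C_L$ depend on $L$.

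**Step 1: an invariant set.** If all $\|\eta^j_t\|\le1$, the bound following (C.1) gives
$$\|\nu^{+,j}_t\|\le C_0\Big(1+\int_0^t\max_i\|\nu^i_u\|du\Big).$$
Here $C_0$ does not depend on the bound for $\nu$, provided $N$ is large in terms of that bound. Choose $R_0\ge C_0$ that also bounds every $\|\nu_t^{*,j}\|$. Then the condition $\|\nu^j_t\|\le R_0e^{C_0t}$ is preserved. Under this condition, Section C.1 gives
$$[\eta^{+,j}_t]\le C_1\int_t^T\max_i[\eta^i_u]\,du+\frac{C_L}N .$$
So, for large $N$, $\Phi$ preserves the set $\mathcal S$ of predictable pairs satisfying
$$\|\nu^j_t\|\le R_0e^{C_0t},\qquad \|\eta^j_t\|\le\frac{C_L}Ne^{C_1(T-t)}\quad\text{for all }j.$$
This set is closed in $L^2(\mathbb W\otimes dt;\mathsf H)^{2N}$.

**Step 2: contraction.** Consider pairs in $\mathcal S$, in setting (I) or (II), and put $Y_t=\max_j\int_t^T|\delta\eta^j|_j^2du$.

Formula (C.2) builds $\Upsilon^j$ from bounded quantities by finitely many products, filters and a division by $\pi^j\kappa$, which is close to $1$. The covariance $c^j$ is built from products and filters too. Thus (C.4) gives
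$$\int_r^T|\delta\Upsilon^j_u|_j^2du+\int_r^T\!\!\int_t^T|\delta c^j_{u,t}|_j^2\,du\,dt\le CX_T .$$
Next use
$$\delta\big((q+Z)c\big)=(q+Z)\,\delta c+c'\,\delta(q+Z) \tag{C.7}$$
with the projected $Z$. The projection is $1$-Lipschitz, so (C.5) and (C.6) give $\int_r^T|\delta\rho^{j,L}|_j^2dt\le C_LX_T$.

Apply (C.4) to the first component of $\Phi$. Apply (C.4), (C.5) and $[\eta^j_t]\le C_L/N$ to the second. After integrating in time, we obtain
$$X^+_t\le d+C\int_r^tX_udu+CY_r,\qquad Y^+_t\le C\int_t^TY_udu+\frac{C_L}{N^2}X_T .$$
Fix this $C$, let $C'=Ce^{4CT}$, and define
$$\mathsf X=\sup_te^{-4C(t-r)}X_t,\qquad \mathsf Y=\sup_te^{-4C(T-t)}Y_t,\qquad \mathsf D=\mathsf X+4C'\mathsf Y .$$
Then $\mathsf X^+\le d+\mathsf X/4+C'\mathsf Y$ and $\mathsf Y^+\le\mathsf Y/4+C_LN^{-2}\mathsf X$. For large $N$, therefore,
$$\mathsf D^+\le d+\tfrac12\mathsf D. \tag{C.8}$$
In (I) with zero drift, $\mathsf D^{1/2}$ is a metric equivalent to the $L^2$ metric. Banach's theorem gives a fixed point $(\nu^N,\eta^N)\in\mathcal S$.

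**Step 3: removing the truncation.** Apply (C.8) to the fixed point in setting (II). Since $\mathsf D^+=\mathsf D$, we get $X_T\le2e^{4CT}d$. This constant does not depend on $L$. Lemma C.2 therefore gives $\|Z^j\|\le L_*$ with $L_*$ independent of $L$.

Choose $L=L_*$, and then take $N$ large. The projection is inactive, so Proposition 4.2 gives $\gamma^j=0$. The pointwise bounds follow from $\sup|f|\le C\|f\|$.

**Step 4: uniqueness.** Let $\nu'$ be bounded by $R'$ with all $\gamma'^j=0$, and define $\eta'$ by (4.2). Both $(\nu^N,\eta^N)$ and $(\nu',\eta')$ are fixed points of the untruncated map.

Repeat Step 2 in setting (III). Estimates (C.4), (C.5) and (C.7) require the bounds $[Z^j]\le L$ and $[\eta^j]\le C_L/N$ only for the unprimed pair. Hence (C.8) holds with $d=0$ for $N\ge N_1(R')$. This forces $\mathsf D=0$. Since $\mathbb P^{\nu'}$ is equivalent to $\mu\otimes\mathbb W$, we conclude that $\nu'=\nu^N$. ∎

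## Appendix D. Proofs for Section 5

### D.1. Proof of Theorem 5.1

Unless stated otherwise, all quantities refer to the regular profile $\nu^*$.

**Step 1: $Z^j$ is bounded.** In setting (II), the posterior estimate in the proof of Lemma C.1 also applies to $\pi^*$, with $b^*$ in place of $b$. So (3.2) gives
$$\mathbb E\big[|\delta\boldsymbol\nu^*_t|^2\,\big|\,G\big]\le Cd+C\int_r^t\mathbb E\big[|\delta\boldsymbol\nu^*_u|^2\,\big|\,G\big]du.$$
Gronwall's inequality and Lemma C.2 give $\|Z^j\|\le C$.

**Step 2: the filtering error.** Let $\xi_k$ be the average of $x_i-\bar m_k$ over sub-population $k$. Define the $\mathbb R^{2K}$-valued quantities
$$z=(\xi,\;p^N-p),\qquad v_t=\lambda\big((p_k^N\dot\psi^k_t)_k,\;\boldsymbol\nu^*_t\big).$$
Then $b=b^*+z\cdot v$. Under $\mu$, the vector $z$ is bounded and independent of $A$, and $|\mu z|+\mu|z|^2\le C\tau_N$. Moreover,
$$\ell_t-\ell^*_t=z\cdot\int_0^tv\,(dS-b^*du)-\frac12\int_0^t(z\cdot v)^2du .$$
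Put $\omega_t=\exp(C+C|\int_0^tv\,dS|)$ with $C$ large. Each moment of $\omega_t$ is bounded uniformly in $t$ and $N$ under both $\mathbb P^{\nu^*}$ and $\mathbb P^{\nu^N}$. We have $e^{\ell_t-\ell_t^*}\ge1/\omega_t$. Expanding in $z$ and integrating over the inventories gives
$$\big|\mu(e^{\ell_t-\ell^*_t}\,|\,A)-1\big|+\big|\mu(ze^{\ell_t-\ell^*_t}\,|\,A)\big|\le C\tau_N\omega_t .$$
Consequently, for any bounded function $f$ of $A$,
$$|\pi_tf-\pi^*_tf|\le C\tau_N\omega_t^2\|f\|_\infty,\qquad |\pi_tz|\le C\tau_N\omega_t^2. \tag{D.1}$$

Substituting (3.2)–(3.3) into the definition of $e^j$ gives
$$e^j=\Big((\pi^*\Gamma^*-\Gamma^*)-(g-\mathbf h)\operatorname{diag}(\psi)\,\xi+(\Gamma^*-\Gamma)+(g^*-g)\mathbf q^*\Big)_k .$$
By (3.1), both $\Gamma^*_t$ and $g_t-\mathbf h_t$ are $O(T-t)$. By Gronwall's inequality, both $\Gamma^*_t-\Gamma_t$ and $g_t^*-g_t$ are $O((T-t)\delta_N)$. Estimate $\pi_te^j_t$ by (D.1), and $(\pi^j_t-\pi_t)e^j_t$ by (C.2). For $\eta^{*,j}=\pi^je^j$, this yields
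$$\|\eta^{*,j}_t\|\le C(T-t)\,\tau_N\,\omega_t^2. \tag{D.2}$$

**Step 3: distance to the equilibrium.** The pair $(\nu^*,0)$ belongs to $\mathcal S$. Its image under $\Phi$ has components $\nu^{*,j}-\eta^{*,j}/(2a_k)$ and $\rho^{j,L}/N$.

Use setting (I) with the law of $S$ under $\mathbb P^{\nu^N}$, whose drift in $\mathcal F$ is bounded. By (D.2), $\Phi$ moves $(\nu^*,0)$ a distance of at most $C\tau_N$. By (C.8), the distance from $(\nu^*,0)$ to the fixed point is also at most $C\tau_N$. This proves (5.1).

**Step 4: the Nash error.** By Step 1, $\rho^j_t=\lambda(q^j_t+Z^j_t)+O(T-t)$. Hence (4.3) and (D.2) give
$$\big\|\gamma^j_t-\lambda_N(q^j_t+Z^j_t)\big\|_{L^2(\mathbb P^{\nu^*})}\le C(T-t)\tau_N. \tag{D.3}$$
Proposition 4.1(b) now proves (5.2).

For the lower bound, note that $q^j_t=(\mathbf q^*_t)_k+\psi_t^k(x_j-\bar m_k)$. The two terms are independent under $\mu\otimes\mathbb W$. Since $q^j$ is bounded, the Cauchy–Schwarz inequality gives
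$$(\psi^k_t)^2v_0\le\mathbb E^{\nu^*}\big[(q^j_t)^2e^{-\ell_T}\big]\le C\big(\mathbb E^{\nu^*}(q^j_t)^2\big)^{1/2}.$$
Thus $\mathbb E^{\nu^*}(q^j_t)^2\ge c$ for all $t$.

For $\vartheta\in(0,T)$, the reward $\Pi^j$ is within $C\vartheta$ of an $\mathcal F^j_{T-\vartheta}$-measurable variable. Therefore
$$\mathbb E^{\nu^*}\!\int_{T-\vartheta}^T(Z^j_t)^2dt=\mathbb E^{\nu^*}(\Pi^j-V^j_{T-\vartheta})^2\le C\vartheta^2 .$$
When $\tau_N\le C/N$, (D.3) implies
$$\Big(\mathbb E^{\nu^*}\!\int_{T-\vartheta}^T(\gamma^j_t)^2dt\Big)^{1/2}\ge\frac1N\big(c\vartheta^{1/2}-C\vartheta-C\vartheta^{3/2}\big).$$
Fix $\vartheta$ small and apply the lower bound in Proposition 4.1(b). ∎

### D.2. Proofs of Proposition 5.2 and Remark 5.3

Keep the notation $z,v,D,\mathcal Q$. Since $g^*$ is bounded, $\boldsymbol\nu^*$ is square integrable. The MFG optimality equation of [6, Section 3] reads
$$2a_k\nu^{*,j}_t=\mathbb E\Big[-2\Psi_kq^j_T+\int_t^T(b^*-2\phi_kq^j)\,du\,\Big|\,\mathcal F^j_t\Big].$$
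It also follows from the calculation in (B.4) with the limiting averages. In that calculation the errors $e$ are components of $\mathbb E[\Gamma_t^*|\mathcal F_t]-\Gamma_t^*$, and have zero mean given $\mathcal F^j_t$.

Since $b=b^*+z\cdot v$, an open-loop deviation $\Delta$ gains exactly
$$\mathbb E\int_0^T\Delta_t\Big(\lambda_Nq^j_t+\mathbb E[z|x_j]\cdot\mathbb E\Big[\int_t^Tv\,du\,\Big|\,\mathcal F_t\Big]\Big)dt-\mathbb E\mathcal Q(\Delta)+\frac{\lambda_N}2\mathbb ED_T^2 .$$
By independence, the coefficient of $\Delta$ has $L^2$ norm at most $C\tau_N$. With $\|\Delta\|_2$ the norm in $L^2(\mathbb P\otimes dt)$, the gain is at most
$$C\tau_N\|\Delta\|_2-(a_k-\lambda_NT/2)\|\Delta\|_2^2\le C\tau_N^2$$
for large $N$. This proves Proposition 5.2.

In Remark 5.3, the MFG strategies do not depend on the price, so the same formula holds for deterministic $\Delta$ in both formulations. The difference of the two mean-field inventories solves $a\ddot u=\phi u$ with $a\dot u_T=-\Psi u_T$, and hence equals $(\bar m_1-\bar m_2)\psi$. The coefficient of $\Delta_t$ therefore has mean
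$$\lambda(p_1^N-p_1)(\bar m_1-\bar m_2)(\psi_T-\psi_t)+O(1/N).$$
The function $\psi$ is not constant, because $\Psi>0$. Taking $\Delta$ to be a small fixed multiple of this mean gains at least $c\delta_N^2$ when $N\delta_N\to\infty$. ∎
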